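# Learning Collaborative Cache Placements from Per-Cell Request Counts

Claude

*Autonomous unpublished manuscript*

***Abstract*—When small cells overlap, a request can be served by several caches, and it also appears in the demand counts of several base stations. We ask how long it takes to learn a good joint placement from these counts alone. We consider $K$ independent users with individual preferences, none of whom requests any one file with probability above $q<1$. The coverage pattern, library and cache size are fixed. If the coverage sets are linearly independent, $O(1+1/(K\epsilon^2))$ time slots suffice to come within $\epsilon$ of the optimal hit ratio. For every other pattern, provided the cache and library exceed explicit constants, the worst-case learning time is $K^{(1+o(1))\log(1/\epsilon)/\log\Lambda}$ as $\epsilon\to0$ with $K\ge1/\epsilon$, where $\Lambda=(1+\sqrt{1-q})/(1-\sqrt{1-q})$. This holds for both coded and uncoded caching. We also determine the value of knowing only the mean counts. When each user reaches at most $d$ stations, the best fraction of the optimal coded hit ratio that can be guaranteed is exactly $1-(d-1)/(1+\sqrt{d-1})^2$, and a local rule attains it.**

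## I. Introduction

Caches at small cell base stations (sBSs) relieve the backhaul by serving requests at the network edge. Where cells overlap, a user can draw on several caches, and their contents should be chosen jointly. For known demands, this problem is NP-hard with whole files and is a linear program with coded fractions of files [2].

In practice the demands must be learned. Blasco and Gündüz [3] treated a single sBS. Sengupta et al. [1] proposed a framework for overlapping cells in which each sBS counts the requests of the users it covers. A central base station (BS), which knows the topology, then places files using the resulting per-sBS popularities.

These counts omit something that matters when preferences differ between users. A file may be popular at two sBSs because of their common users, in which case one copy is enough. It may instead be popular with two separate audiences, in which case two copies are needed. Online algorithms for cache networks avoid this ambiguity by observing where each request originates [4], [5], or by coordinating the caches that could serve it [6]. Liu and Yang [7] showed that individual preferences improve on aggregated popularity, but took the preferences as known. This leaves two questions. *(i) Can the central BS learn a near-optimal placement from per-sBS counts, and how many time slots does it need? (ii) How well can it do if it knows only the means of the counts?*

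Our contributions are as follows.

1. *Learning Time* - For independent users whose request probabilities are at most $q<1$, we prove a dichotomy over fixed coverage patterns. Linearly independent patterns are easy. Every other pattern has worst-case learning time $K^{\log_\Lambda(1/\epsilon)+O(\log\log(1/\epsilon))}$, for small $\epsilon$, $K\ge1/\epsilon$, and sufficiently large fixed caches and libraries. Thus additional users slow learning down, and no polynomial in $K$ and $1/\epsilon$ suffices even for two sBSs.
2. *Placement from Mean Counts* - We find the exact worst-case ratio for coded caching when each user reaches at most $d$ sBSs. It is $3/4$ for $d=2$ and $5/9$ for $d=5$, and it is asymptotic to $2/\sqrt d$. By comparison, the known guarantee for storing the locally most popular files is $1/d$ [8].

The underlying estimation problem belongs to network tomography [9]. Under suitable conditions, overlapping sums determine their independent components up to shifts [10], [11]. The shifts are commonly fixed by assuming Poisson traffic, for which every cumulant equals the mean [9], [12]. A population of heterogeneous users obeys no such relation, and our first result determines the cost of resolving the shifts for it.

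Several of our tools have precedents. Moment matching for Bernoulli sums appears in [13], Chebyshev nodes give hard instances for their parameters in [14], and [15] pairs Chebyshev estimators with moment-matching lower bounds. The new steps are to express a Bernoulli mean through high-order cumulants at the optimal exponential rate, to construct Bernoulli sums that imitate each other's translates at the same rate, and to make this ambiguity affect the placement in every dependent pattern.

Section II gives the model and Section III states the main theorem. Sections IV and V prove its upper and lower bounds. Section VI treats mean counts, and Section VII concludes.

## II. Network Model

### A. Network Connectivity

There are $N$ sBSs and $K$ users. User $u$ reaches a nonempty set $\mathcal N(u)$ of sBSs, and the central BS knows these sets. A *coverage pattern* $\mathcal H$ is a family of nonempty sets of sBSs, and $d=\max_{H\in\mathcal H}|H|$. A network has pattern $\mathcal H$ if every $\mathcal N(u)$ belongs to $\mathcal H$. The users with $\mathcal N(u)=H$ form *class* $H$, which may be empty.

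The pattern is *independent* if the incidence vectors of its sets are linearly independent, and *dependent* otherwise. Any pattern with more sets than sBSs is dependent. One such pattern is $\{\{1\},\{2\},\{1,2\}\}$, the two-sBS network of [1, Example 1].

### B. Requests and Feedback

There are $F$ files of unit size. In each slot, user $u$ requests one file, choosing $f$ with unknown probability $p_{u,f}$. Requests are independent across users and slots. The preferences are *$q$-bounded* if $p_{u,f}\le q$ for all $u$ and $f$.

The central BS observes only the counts
$$Y^t_{f,n}=\#\{u:\ n\in\mathcal N(u),\ u\text{ requests } f\text{ in slot }t\}.$$
Up to normalization these are the instantaneous demands of [1, (2)]. The per-sBS rewards of [1, (8)] are functions of the counts and the placement, so they carry no further information.

### C. Cache Placement

Each sBS stores an integer number $M$ of units. A *coded* placement is a matrix $c\in[0,1]^{F\times N}$ with $\sum_f c_{f,n}\le M$ for each $n$. An *uncoded* placement also has binary entries. Let $\lambda_{H,f}=\sum_{u:\mathcal N(u)=H}p_{u,f}$ be the demand of class $H$ for file $f$. The hit ratio is
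$$R(c)=\frac1K\sum_{H,f}\lambda_{H,f}\,y_{H,f}(c),\qquad y_{H,f}(c)=\min\Big\{1,\sum_{n\in H}c_{f,n}\Big\}.\tag{1}$$
Let $R^*$ be its maximum over placements of the kind being used, and call $R^*-R(c)$ the *gap* of $c$. The hit ratio is the normalized performance measure of the simulations in [1]. The analytical guarantees there concern different rewards, built from per-sBS popularities.

## III. The Learning Time

Let $T^*(K,\epsilon)$ be the least $T$ with the following property. On every network with $K$ users and pattern $\mathcal H$, some possibly randomized rule maps $T$ slots of counts to a placement whose expected gap is at most $\epsilon$ for all $q$-bounded preferences. Put
$$\Lambda=\frac{1+\sqrt{1-q}}{1-\sqrt{1-q}},\qquad L=\frac{\log(1/\epsilon)}{\log\Lambda}.$$
Constants, including those in $O(\cdot)$, may depend on $q,N,\mathcal H,F,M$, but not on $K$ or $\epsilon$. The value of $C$ may change between occurrences.

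**Theorem 1.** *Fix $q\in(0,1)$. The following hold for both coded and uncoded caching.*

*(a) If $\mathcal H$ is independent, then $T^*(K,\epsilon)\le\lceil NF/(K\epsilon^2)\rceil$.*

*(b) Suppose that $\mathcal H$ is dependent, $M\ge2+1/q$ and $F\ge dM+1$. There are constants $C,\epsilon_0>0$ such that, for all $0<\epsilon\le\epsilon_0$ and $K\ge1/\epsilon$,*
$$K^{L-C\log L}\le T^*(K,\epsilon)\le K^{L+C\log L}.\tag{2}$$
*The upper bound does not need the conditions on $M$ and $F$.*

Now let a policy choose each slot's placement from the earlier counts. Its *regret* over $T$ slots is the expected number of hits lost, that is, $K$ times the sum of its expected gaps. Let $\mathrm{Reg}(K,T)$ be the minimax regret on the worst network with $K$ users and pattern $\mathcal H$.

**Corollary 1** (Regret)**.** *For $q,\mathcal H,M,F$ as in Theorem 1(b), there are constants $C,\sigma_0$ such that, if $T=K^\sigma$ and $\sigma_0\le\sigma\le\frac12\log_\Lambda K$, then*
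$$\sigma^{-C}\le\frac{\mathrm{Reg}(K,T)}{K\,T^{\,1-\log\Lambda/\log K}}\le\sigma^{C}.$$

**Example 1** (*Two sBSs*)**.** Consider one file and three classes $\{1\},\{2\},\{1,2\}$ of nine users each. In a class of type I, eight users request the file with probability $1/2$ and one never does. In a class of type II, all nine request it with probability $1/3$. The class totals have means $4$ and $3$, and both have variance $2$.

The assignments (I, I, II) and (II, II, I) both give counts with means $7$, variances $4$ and covariance $2$. Yet their shared demands differ, and a third moment is needed to tell them apart. Section V extends this example to $k$ matching moments. □

**Remark 1** (*The Value of Labels*)**.** If each request is labeled with its class, the proof of Theorem 1(a) applies to every pattern, with $|\mathcal H|$ in place of $N$. Coming within one hit per slot of the optimum ($\epsilon=1/K$) then takes $O(K)$ slots. Without labels, in the setting of Theorem 1(b), it takes $K^{(1+o(1))\log_\Lambda K}$ slots. ■

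## IV. Learning the Demands from Cumulants

### A. Preliminaries

Let $A_k(p)$ be the Chebyshev polynomial of degree $k$ evaluated at $2p/q-1$. It has modulus at most $1$ on $[0,q]$, and it alternates between $\pm1$ at $k+1$ points of that interval. Its roots lie in $(0,q)$ and sum to $kq/2$. It increases on $[q,1]$ to
$$A_k(1)=\tfrac12(\Lambda^k+\Lambda^{-k}).$$
We use Markov's inequality: a polynomial $V$ of degree at most $k$ satisfies $\max_{[0,a]}|V'|\le(2k^2/a)\max_{[0,a]}|V|$.

The beta integral and the reflection formula for the gamma function give, for integers $i\ge1$ and complex $|s|<1$,
$$\pi_i(s):=\prod_{l=1}^{i-1}\Big(1-\frac sl\Big)=\frac{\sin\pi s}{\pi s}\int_0^1 i\,t^{i-1}\Big(\frac{1-t}{t}\Big)^s dt.\tag{3}$$

Finally, suppose that $\hat c$ maximizes (1) with estimates $\hat\lambda$ in place of $\lambda$, and let $c^*$ be optimal for $\lambda$. Then
$$R^*-R(\hat c)\le\frac1K\big\langle\lambda-\hat\lambda,\ y(c^*)-y(\hat c)\big\rangle\le\frac{\|\hat\lambda-\lambda\|_1}{K}.\tag{4}$$

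*Proof of Theorem 1(a).* By linear independence, $|\mathcal H|\le N$, and the counts determine how many requests each class made for each file. Averaging over $T$ slots gives $\mathbb E|\hat\lambda_{H,f}-\lambda_{H,f}|\le\sqrt{\lambda_{H,f}/T}$. Since $\sum_{H,f}\lambda_{H,f}=K$, the Cauchy–Schwarz inequality and (4) bound the expected gap by $\sqrt{NF/(KT)}$. ■

### B. Recovering a Mean from High-Order Cumulants

A dependent pattern has $d\ge2$. Let $\kappa_j(p)$ be the $j$-th cumulant of a Bernoulli$(p)$ variable. Joint cumulants of order at least $d$ can isolate the users common to any given set of at most $d$ sBSs. We therefore need to approximate $p$ using only these orders.

**Lemma 1.** *For $k\ge d\ge2$ there are reals $w_d,\dots,w_k$ with $|w_j|\le k^C2^k$ such that*
$$\Big|p-\sum_{j=d}^k w_j\kappa_j(p)\Big|\le k^C\Lambda^{-k}\,p\qquad(0\le p\le q).$$

*Proof.* Let $D=p(1-p)\,\partial_p$. This is differentiation in the natural parameter of the Bernoulli family, so $\kappa_j=D^{j-1}p$. Also $(1-D/i)p^i=p^{i+1}$, so $p^i=\pi_i(D)p$.

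Put $\ell=k-d+1$ and define
$$\mathcal E(p)=\frac{pA_\ell(p)}{A_\ell(1)}=\sum_{i=1}^{\ell+1}e_ip^i,\qquad G(s)=\sum_{i=1}^{\ell+1}e_i\pi_i(s).$$
Then $G(D)p=\mathcal E$, $\deg G\le\ell$ and $G(0)=\mathcal E(1)=1$. By (3),
$$G(s)=\frac{\sin\pi s}{\pi s}\int_0^1\mathcal E'(t)\Big(\frac{1-t}t\Big)^sdt.$$
On $[0,1]$ we have $|\mathcal E|\le1$, and hence $|\mathcal E'|\le2k^2$. Thus $|G(s)|\le Ck^2$ for $|s|\le1/2$. By Cauchy's estimate, the coefficient of $s^i$ in $G$ has modulus at most $Ck^22^i$.

Let $W$ be the Taylor polynomial of $1/G$ at $0$ of degree $d-2$. Its coefficients are fixed polynomials in the first $d-1$ coefficients of $G$, so their moduli are at most $k^C$. The polynomial $1-WG$ is divisible by $s^{d-1}$ and has degree at most $k-1$. Define the weights by
$$1-W(s)G(s)=\sum_{j=d}^kw_js^{j-1}.$$
They satisfy the stated bound. Substituting $D$ for $s$ and applying both sides to $p$ gives
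$$p-\sum_{j=d}^kw_j\kappa_j(p)=W(D)\mathcal E.$$

For a polynomial $V$ with $V(0)=0$, let $\|V\|=\sup_{0<p\le q}|V(p)|/p$. If $\deg V\le k$, Markov's inequality gives $\|DV\|\le\max_{[0,q]}|V'|\le2k^2\|V\|$. The polynomials $D^i\mathcal E$ with $i\le d-2$ vanish at $0$ and have degree at most $k$, and $\|\mathcal E\|\le2\Lambda^{-\ell}$. Therefore $\|W(D)\mathcal E\|\le k^C\Lambda^{-k}$. ■

### C. The Learning Algorithm

We estimate cumulants by Good's roots-of-unity formula [16]. Fix a file $f$, a nonempty set $J$ of at most $d$ sBSs, and an order $j\ge d$. List the elements of $J$ as $n_1,\dots,n_j$, with repetitions allowed and each element appearing at least once. From $j$ slots, with $\zeta=e^{2\pi\mathrm i/j}$, form
$$V_n=\sum_{t=1}^j\zeta^tY^t_{f,n},\qquad \hat\kappa_{J,f,j}=\frac1j\,\mathrm{Re}\prod_{l=1}^jV_{n_l}.\tag{5}$$

**Lemma 2.** *We have $\mathbb E\hat\kappa_{J,f,j}=\sum_{u:J\subseteq\mathcal N(u)}\kappa_j(p_{u,f})$ and $\mathbb E\hat\kappa_{J,f,j}^2\le(Cj^2K)^j$.*

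*Proof.* Joint cumulants are multilinear and add over independent vectors. A joint cumulant of $i$ of the factors in (5) is therefore $\sum_t\zeta^{ti}$ times the corresponding cumulant of the counts in one slot. This multiplier is $0$ for $1\le i<j$ and is $j$ for $i=j$.

By the moment–cumulant formula, $\mathbb E\hat\kappa_{J,f,j}$ is thus the joint cumulant of $Y_{f,n_1},\dots,Y_{f,n_j}$. User $u$ contributes $\kappa_j(p_{u,f})$ to it if $J\subseteq\mathcal N(u)$, and zero otherwise.

Since $\sum_t\zeta^t=0$, each $V_n$ is a sum of at most $jK$ independent centered terms of modulus at most $1$. Hoeffding's inequality, applied to the real and imaginary parts, gives $\mathbb E|V_n|^{2j}\le(Cj^2K)^j$. Hölder's inequality gives the second claim. ■

---

**Algorithm 1** CUMULANT-BASED CACHE PLACEMENT (order $k$, using $kb$ slots)

1. Split the slots into $b$ batches of length $k$.
2. For every $J$, $f$ and $d\le j\le k$, compute (5) in each batch. Let $\bar\kappa_{J,f,j}$ be the average over the batches.
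3. Set $\hat a_{J,f}=\sum_{j=d}^kw_j\bar\kappa_{J,f,j}$.
4. For $H\in\mathcal H$, let $\hat\lambda_{H,f}$ be the positive part of $\sum_{J\supseteq H,\,|J|\le d}(-1)^{|J|-|H|}\hat a_{J,f}$.
5. Maximize (1) with $\hat\lambda$ in place of $\lambda$. This is a linear program for coded caching and a finite search for uncoded caching.

---

*Proof of the upper bound in (2).* Let $a_{J,f}=\sum_{H\supseteq J}\lambda_{H,f}$. By Möbius inversion, Step 4 returns $\lambda$ when it is applied to $a$. Hence
$$\|\hat\lambda-\lambda\|_1\le2^d\sum_{J,f}|\hat a_{J,f}-a_{J,f}|.$$
By Lemmas 1 and 2, the bias of $\hat a_{J,f}$ has modulus at most $k^C\Lambda^{-k}a_{J,f}$, and its standard deviation is at most $k^{Ck}K^{k/2}/\sqrt b$. Since $\sum_{J,f}a_{J,f}\le2^dK$, inequality (4) gives
$$R^*-\mathbb ER(\hat c)\le k^C\Lambda^{-k}+k^{Ck}\sqrt{K^{k-2}/b}.$$
Some $k=L+O(\log L)$ makes the first term at most $\epsilon/2$. Because $K\ge1/\epsilon$, some $b\le k^{O(k)}K^k$ does the same for the second term. Finally, $\log K\ge L\log\Lambda$ implies $k^{O(k)}=K^{O(\log L)}$. Thus $kb\le K^{L+O(\log L)}$. ■

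## V. A Matching Lower Bound

### A. Populations that Differ by a Shift

We first construct two populations whose request totals have different means but the same cumulants of orders $2,\dots,k$.

**Lemma 3.** *Let $\alpha_1,\dots,\alpha_k$ be the roots of $A_k$, and let $0<s\le1/(2k^2\Lambda^k)$. There are $\beta_1,\dots,\beta_k\in(0,q)$ such that*
$$\prod_{i=1}^k\frac{1+\beta_iw}{1+\alpha_iw}=(1+w)^s+O(w^{k+1})\qquad(w\to0).\tag{6}$$
*In particular, $\sum_i\beta_i=kq/2+s$.*

*Proof.* Consider the positive measure $d\nu(t)=\frac{\sin\pi s}{\pi}\big(\frac{1-t}t\big)^sdt$ on $(0,1)$. By (3),
$$\int t^{i-1}d\nu(t)=\frac si\,\pi_i(s)=(-1)^{i-1}\binom si.$$
So $\nu$ has mass $s$, and the binomial series gives $1-\int\frac{d\nu(t)}{x-t}=(1-1/x)^s$ for $|x|>1$. Define
$$B(x)=A_k(x)-\int\frac{A_k(x)-A_k(t)}{x-t}\,d\nu(t).$$
This polynomial has the same degree and leading coefficient as $A_k$. For $x\in[0,q]$,
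$$|B(x)-A_k(x)|\le s\max_{[0,1]}|A_k'|\le2sk^2A_k(1)<1.$$
Hence $B$ alternates in sign at the $k+1$ extremal points of $A_k$, and so it has $k$ roots $\beta_i\in(0,q)$.

As $x\to\infty$, we have $B(x)=A_k(x)(1-1/x)^s+O(1/x)$. Dividing by $A_k(x)$ and setting $w=-1/x$ gives (6). ■

An *$\alpha$-group* consists of $m=rk$ users who request a designated file with probabilities $\alpha_1,\dots,\alpha_k$, each value being used $r$ times. A *$\beta$-group* is defined in the same way. Let $X_\alpha$ and $X_\beta$ be their numbers of requests for that file in one slot.

**Lemma 4.** *Suppose that $k\ge2$ and that $S=rs$ is an integer. Let $P$ and $Q$ be the laws of $X_\alpha+S$ and $X_\beta$. Then*
$$\mathsf h^2:=\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2\le(Ck\log m)^{k+2}\,m^{1-k}.$$

Lemma 4 is proved in Appendix A.

### B. Proof of the Lower Bound in (2)

Since $\mathcal H$ is dependent, there are integers $z_H$, not all zero, with
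$$\sum_{H\ni n}z_H=0\quad\text{for every sBS }n.\tag{7}$$
Let $H_0$ be minimal under inclusion among the sets with $z_H\ne0$. Put $h=|H_0|$, $Z=\sum_H|z_H|$ and $C_0=Z(dM+1)$.

*1) Parameters:* Let $k$ be the largest integer with $24C_0k^3\Lambda^k\epsilon\le1$. For small $\epsilon$ we have $2\le k\le L$ and $k=L-O(\log L)$. Set
$$r=\Big\lfloor\frac K{C_0k}\Big\rfloor,\qquad m=rk,\qquad S=\lceil5\epsilon K\rceil,\qquad s=\frac Sr.$$
Since $K\ge1/\epsilon\ge C_0k$, we have $K/(2C_0)\le m\le K/C_0$ and $S\le6\epsilon K$. Therefore $s\le12C_0k\epsilon\le1/(2k^2\Lambda^k)$, and Lemmas 3 and 4 apply.

*2) Two hypotheses:* Put $|z_H|$ pairs of groups in each class $H$. The first group of each pair has designated file 1, and the second has designated file 2. A user in these groups who does not request the designated file chooses uniformly from files $3,\dots,M$.

Under hypothesis $\omega\in\{+1,-1\}$, a pair in class $H$ has types $(\beta,\alpha)$ if $\omega z_H>0$, and types $(\alpha,\beta)$ otherwise.

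The remaining $K-2Zm\ge Zm(dM-1)$ users belong to class $H_0$. Under both hypotheses they choose uniformly from files $3,\dots,hM+1$. All preferences are $q$-bounded because $M-2\ge1/q$. The network itself does not depend on $\omega$.

*3) The counts are hard to distinguish:* For each group and slot, let $U$ be the number of requests for its designated file, plus $S$ if it is an $\alpha$-group. These variables are independent. Each has law $P$ under one hypothesis and law $Q$ under the other.

By (7), sBS $n$ covers exactly $\frac12\sum_{H\ni n}|z_H|$ first groups of type $\alpha$ under either hypothesis. The same is true of second groups. The counts of files 1 and 2 are therefore functions of the $U$'s that do not depend on $\omega$.

A pair with values $U_1,U_2$ makes $2m+S-U_1-U_2$ further requests. These are independent and uniform on $\{3,\dots,M\}$, and they are all seen by the same sBSs. Thus all the counts can be generated from the $U$'s by one random mapping that does not depend on $\omega$.

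The squared Hellinger distance is subadditive over independent coordinates, and its square root bounds total variation. The two laws of $T$ slots of counts therefore have total variation distance at most $\sqrt{2ZT\mathsf h^2}$. By Lemma 4, this is at most $1/2$ whenever
$$T\le T_0:=\frac{m^{k-1}}{8Z(Ck\log m)^{k+2}}.$$

*4) No placement suits both hypotheses:* Put $\lambda_0=|z_{H_0}|mq/2$. The demands of class $H_0$ for files 1 and 2 are $\lambda_0$ and $\lambda_0+|z_{H_0}|S$, in an order determined by $\omega$.

If $\omega$ is known, an uncoded placement can limit the expected misses per slot to $\lambda_0$. Let every sBS outside $H_0$ store files $1,\dots,M$. By the minimality of $H_0$, every other occupied class reaches such an sBS, so it is fully served. Let the $h$ sBSs in $H_0$ jointly store files $1,\dots,hM+1$, omitting whichever of files 1 and 2 has demand $\lambda_0$.

Now take any coded placement $c$. Class $H_0$ reaches $hM$ units of memory, so
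$$\sum_{f=1}^{hM+1}\big(1-y_{H_0,f}(c)\big)\ge1.$$
Averaged over $\omega$, its demand for each of these files is at least $\lambda_0+S/2$. For $f\ge3$ this holds because the demand is at least $Zm$ and $S\le m$. The average number of misses is thus at least $\lambda_0+S/2$. Consequently the gaps $g_\pm(c)\ge0$ under the two hypotheses satisfy
$$g_+(c)+g_-(c)\ge S/K\ge5\epsilon.$$

*5) Conclusion:* Let $\hat c$ be computed from at most $T_0$ slots. Its two laws have a common part of mass at least $1/2$. Integrating the last inequality over that part gives
$$\mathbb E_+g_+(\hat c)+\mathbb E_-g_-(\hat c)\ge5\epsilon/2.\tag{8}$$
One of the two expected gaps exceeds $\epsilon$, so $T^*>T_0$. Moreover,
$$\log T_0\ge(k-1)\log K-O(L\log L+L\log\log K).$$
We have $L=O(\log K)$ and $L\log\log K\le L\log L+\log K$. Hence $T_0\ge K^{L-O(\log L)}$, which completes the proof of Theorem 1. ■

### C. Proof of Corollary 1

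Note that $T^{-\log\Lambda/\log K}=\Lambda^{-\sigma}$. Choose a large constant $C'$, and then a large $\sigma_0$. Both values $\epsilon=\Lambda^{-\sigma}\sigma^{\pm C'}$ then satisfy $1/K\le\epsilon\le\epsilon_0$.

For the smaller value, $T_0\ge T$. Summing (8) over the slots shows that the regret is at least $\epsilon KT$ under one of the hypotheses.

For the larger value, $T^*\le K^{\sigma-1}\le\epsilon T$. Observing $T^*$ slots and then keeping the learned placement gives regret at most $2\epsilon KT$. ■

## VI. Cache Placement from Mean Counts

We now suppose that the central BS knows the network and the exact means $a_{f,n}=\mathbb EY^t_{f,n}$, but nothing else. These are the quantities estimated in [1]. In this section placements are coded, and $N$, $F$ and $M$ are arbitrary. For $d\ge2$ put
$$\eta=\frac1{(1+\sqrt{d-1})^2},\qquad \rho_d=1-(d-1)\eta=2\sqrt\eta-\eta.$$

Let $\phi(x)=\min\{1,\eta/x\}$, with $\phi(0)=1$, and let $\Phi(x)=\int_0^x\phi$. Each sBS $n$ separately solves the concave program
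$$\max\ \sum_fa_{f,n}\Phi(c_{f,n})\quad\text{s.t.}\quad\sum_fc_{f,n}\le M,\quad 0\le c_{f,n}\le1.\tag{9}$$
The solution discards the files below a popularity threshold. It stores those above the threshold in proportion to their popularity, capped at one copy. Proportional replication is classical [18], and the use of an auxiliary objective is in the spirit of non-oblivious local search [19].

**Theorem 2.** *Consider networks in which every user reaches at most $d\ge2$ sBSs.*

*(a) For all preferences, placement (9) satisfies $R(c)\ge\rho_dR^*$.*

*(b) For every $q\in(0,1]$ and $\rho>\rho_d$, there are a network, a library and a cache size with the following property. Every randomized rule that sees only the network and the mean counts has $\mathbb ER<\rho R^*$ for some $q$-bounded preferences. For $q=1$, this holds even for rules that see the counts in every slot.*

### A. Achievability

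We claim that, for vectors $x,o\in[0,1]^j$ with $j\le d$,
$$\min\Big\{1,\sum_nx_n\Big\}-\rho_d\min\Big\{1,\sum_no_n\Big\}\ge\sum_n\phi(x_n)(x_n-o_n).\tag{10}$$
Let $x_1$ be the largest coordinate of $x$, and let $\xi=\min\{1,\sum_no_n\}$. Since $\phi$ is nonincreasing, $\sum_n\phi(x_n)o_n\ge\phi(x_1)\xi$. It therefore suffices to prove
$$\sum_n\min\{x_n,\eta\}+\xi\big(\rho_d-\phi(x_1)\big)\le\min\Big\{1,\sum_nx_n\Big\}.$$
By linearity we need only check $\xi=0$ and $\xi=1$. The first case follows from $d\eta\le1$.

For $\xi=1$, the left side equals $g+\sum_{n>1}\min\{x_n,\eta\}$, where $g=\rho_d-(1-x_1)\phi(x_1)$. This is at most $\rho_d+(d-1)\eta=1$, so it remains to show that $g\le x_1$. If $x_1\le\eta$, then $g=\rho_d-1+x_1\le x_1$. Otherwise $g=2\sqrt\eta-\eta/x_1\le x_1$ by the inequality of arithmetic and geometric means. This proves (10).

Let $c$ solve (9) and let $c^*$ be optimal. For each $u$ and $f$, apply (10) to the entries of $c$ and $c^*$ on $\mathcal N(u)$. Multiplying by $p_{u,f}$ and summing gives
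$$K\big(R(c)-\rho_dR^*\big)\ge\sum_n\sum_fa_{f,n}\phi(c_{f,n})(c_{f,n}-c^*_{f,n}).$$
Each inner sum is nonnegative by first-order optimality in (9). This proves part (a). ■

### B. Converse

First let $q=1$. Take integers $0<a<b$, index the files by $\mathbb Z_b\times\mathbb Z_b$, and set $M=ab$. There are $b$ clusters of $d-1$ sBSs each, and $b$ further sBSs called helpers. For each cluster $i$, helper $j$ and $w\in\{0,\dots,b-1\}$, create users as follows.

- If $w<a$, each sBS of cluster $i$ receives one private user, who reaches only that sBS.
- If $w\ge a$, one shared user reaches all of cluster $i$ and helper $j$.

Under hypothesis $\omega\in\mathbb Z_b$, these users always request file $(i+w+\omega,j)$.

In every slot, each cluster sBS counts one request for every file, and helper $j$ counts $b-a$ requests for every file $(\cdot,j)$. The counts thus reveal nothing about $\omega$. If $\omega$ is known, every request can be served: each cluster sBS stores the $ab$ files of its private users, and each helper stores its $b$ files. So $R^*=1$.

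For a fixed placement and a uniform $\omega$, the private users of an sBS request all $b^2$ files equally often. Their average hit ratio is at most $M/b^2=x$, where $x=a/b$. Even if all shared users are served, some hypothesis therefore has
$$\mathbb ER\le\frac{(d-1)x^2+1-x}{(d-1)x+1-x}.$$
At $x=\sqrt\eta$ we have $(d-1)x^2=(1-x)^2$, so the right side equals $x(2-x)=\rho_d$. A sufficiently close rational $x$ proves the claim for $q=1$.

For $q<1$, replace each file by $\lceil1/q\rceil$ files that its users request uniformly, and multiply $M$ by the same factor. The mean counts remain independent of $\omega$, and the bounds on $R^*$ and $\mathbb ER$ are unchanged. ■

**Remark 2** (*Whole Files*)**.** Each sBS can independently draw an uncoded cache whose marginals are given by (9), as in [20]. For at most $d$ numbers in $[0,1]$, the standard rounding inequality states that $1-\prod_n(1-x_n)\ge(1-(1-1/d)^d)\min\{1,\sum_nx_n\}$. The rounded placement thus achieves, in expectation, at least $(1-(1-1/d)^d)\rho_d$ times the coded optimum. ■

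## VII. Conclusions

For independent users whose request probabilities are bounded away from one, per-cell counts suffice to learn a near-optimal placement. Under the conditions of Theorem 1(b), however, any linear dependence among the coverage sets makes the worst-case learning time quasi-polynomial. The leading term of its exponent is the same for all such patterns, and for coded and uncoded caching. If only the mean counts are known, a local proportional rule already achieves the best worst-case ratio for coded caching.

The lower bounds use heterogeneous preferences and do not apply when all users are known to share one popularity profile. We have not determined the learning time for $\epsilon<1/K$, or for patterns that grow with $K$.

## References

[1] A. Sengupta, S. Amuru, R. Tandon, R. M. Buehrer, and T. C. Clancy, "Learning-aided collaborative caching in small cell networks," manuscript; presented in part at *ISWCS*, 2014.

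[2] K. Shanmugam, N. Golrezaei, A. G. Dimakis, A. F. Molisch, and G. Caire, "FemtoCaching: Wireless content delivery through distributed caching helpers," *IEEE Trans. Inf. Theory*, 2013.

[3] P. Blasco and D. Gündüz, "Learning-based optimization of cache content in a small cell base station," in *Proc. IEEE ICC*, 2014.

[4] G. S. Paschos, A. Destounis, and G. Iosifidis, "Online convex optimization for caching networks," arXiv:2001.06351.

[5] N. Mhaisen, A. Sinha, G. Paschos, and G. Iosifidis, "Optimistic no-regret algorithms for discrete caching," arXiv:2208.06414.

[6] E. Leonardi and G. Neglia, "Implicit coordination of caches in small cell networks under unknown popularity profiles," arXiv:1804.01895.

[7] D. Liu and C. Yang, "Caching at base stations with heterogeneous user demands and spatial locality," arXiv:1710.09983.

[8] Y. Guan, Y. Xiao, H. Feng, C.-C. Shen, and L. J. Cimini, Jr., "MobiCacher: Mobility-aware content caching in small-cell networks," arXiv:1407.1307.

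[9] Y. Vardi, "Network tomography: Estimating source-destination traffic intensities from link data," *J. Amer. Statist. Assoc.*, 1996.

[10] I. Kotlarski, "On characterizing the gamma and the normal distribution," *Pacific J. Math.*, 1967.

[11] A. Chen, J. Cao, and T. Bu, "Network tomography: Identifiability and Fourier domain estimation," arXiv:0712.3618.

[12] H. Lev-Ari, Y. Ephraim, and B. L. Mark, "Traffic rate network tomography with higher-order cumulants," arXiv:2012.07224.

[13] C. Daskalakis and C. Papadimitriou, "Sparse covers for sums of indicators," arXiv:1306.1265.

[14] I. Diakonikolas, D. M. Kane, and A. Stewart, "Properly learning Poisson binomial distributions in almost polynomial time," in *Proc. COLT*, 2016.

[15] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Ann. Statist.*, 2019.

[16] I. J. Good, "A new formula for cumulants," *Math. Proc. Cambridge Philos. Soc.*, 1975.

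[17] J. N. Darroch, "On the distribution of the number of successes in independent trials," *Ann. Math. Statist.*, 1964.

[18] E. Cohen and S. Shenker, "Replication strategies in unstructured peer-to-peer networks," in *Proc. ACM SIGCOMM*, 2002.

[19] Y. Filmus and J. Ward, "A tight combinatorial algorithm for submodular maximization subject to a matroid constraint," arXiv:1204.4526.

[20] B. Błaszczyszyn and A. Giovanidis, "Optimal geographic caching in cellular networks," arXiv:1409.7626.

## Appendix A: Proof of Lemma 4

We bound $Q(x)/P(x)-1$ by exponential tilting. We use Darroch's theorem [17]: if a sum of independent Bernoulli variables has an integer mean, then that mean is a mode.

### A. Generating Functions

The cumulant generating functions of $P$ and $Q$ are
$$\psi(t)=St+r\sum_i\log\big(1+\alpha_i(e^t-1)\big),\qquad\tilde\psi(t)=r\sum_i\log\big(1+\beta_i(e^t-1)\big).$$
For complex $|t|\le1/2$ we have $|e^t-1|<0.65$. Each logarithm is therefore analytic there and has modulus below $1.1$. Since $S\le m$, the difference $\Delta=\tilde\psi-\psi$ satisfies $|\Delta|\le3m$ on this disc. By (6), it vanishes to order at least $k+1$ at $0$. The Schwarz lemma gives
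$$|\Delta(t)|\le3m(2|t|)^{k+1}\qquad(|t|\le1/2).$$

Set
$$v=\frac{q(1-q)}4,\qquad\tau=\frac1v\sqrt{\frac{k\log m}m},\qquad\delta=3m(3\tau)^{k+1}.$$
Then $\delta^2=9(9k\log m/v^2)^{k+1}m^{1-k}$. If $\delta>1$, the lemma follows from $\mathsf h^2\le2$. So assume that $\delta\le1$. Then $\tau<1/3$, and
$$|\Delta(\theta+\mathrm iy)|\le\delta\qquad\text{for real }|\theta|,|y|\le\tau.\tag{11}$$

### B. Tilted Laws

For $|\theta|\le\tau$, let $P_\theta(x)=P(x)e^{\theta x-\psi(\theta)}$ and $Q_\theta(x)=Q(x)e^{\theta x-\tilde\psi(\theta)}$. Up to an integer shift, each is the law of a sum of $m$ independent Bernoulli variables.

Tilting multiplies a Bernoulli variance by $e^\theta/(1-p+pe^\theta)^2\ge e^{-|\theta|}\ge1/2$. The variances of $P$ and $Q$ are at least $(1-q)mq/2$, so those of $P_\theta$ and $Q_\theta$ are at least $vm$.

The characteristic function of a Bernoulli sum with variance $V$ has modulus at most $\exp(-2V\sin^2(y/2))$. Since $v\le1/16$, it follows that
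$$|\hat P_\theta(y)|,\ |\hat Q_\theta(y)|\le e^{-2vm\tau^2/\pi^2}\le m^{-k}\qquad(\tau\le|y|\le\pi).\tag{12}$$

### C. The Likelihood Ratio

Let $I$ be the set of integers within $vm\tau=\sqrt{km\log m}$ of the common mean of $P$ and $Q$. Hoeffding's inequality gives $P(I^c)+Q(I^c)\le4m^{-2k}$.

Fix $x\in I$. Since $\psi''\ge vm$ on $[-\tau,\tau]$, some $\theta$ in this interval has $\psi'(\theta)=x$. By Darroch's theorem, $x$ is a mode of $P_\theta$. The variance of $P_\theta$ is at most $m/4$, so Chebyshev's inequality places mass at least $3/4$ on at most $3\sqrt m$ integers. Hence $P_\theta(x)\ge1/(4\sqrt m)$.

Fourier inversion gives
$$P_\theta(x)\Big(\frac{Q(x)}{P(x)}-1\Big)=\frac1{2\pi}\int_{-\pi}^{\pi}\Big(e^{\Delta(\theta)}\hat Q_\theta(y)-\hat P_\theta(y)\Big)e^{-\mathrm ixy}\,dy.$$
For $|y|\le\tau$, the bracket in the integral equals $\hat P_\theta(y)(e^{\Delta(\theta+\mathrm iy)}-1)$, which has modulus at most $2\delta$ by (11). For the other values of $y$, its modulus is at most $4m^{-k}$ by (11) and (12). Therefore
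$$\Big|\frac{Q(x)}{P(x)}-1\Big|\le4\sqrt m\,\big(\tau\delta+4m^{-k}\big)\qquad(x\in I).$$

We now use $(\sqrt P-\sqrt Q)^2\le P\,(Q/P-1)^2$ on $I$, and $(\sqrt P-\sqrt Q)^2\le P+Q$ outside $I$. This gives
$$\mathsf h^2\le16m\big(\tau\delta+4m^{-k}\big)^2+4m^{-2k}\le(Ck\log m)^{k+2}m^{1-k},$$
where the last step uses $m\tau^2=k\log m/v^2$. ■
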